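\documentclass[12pt]{amsart}
\usepackage{amssymb,hyperref}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}[thm]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\la}{\lambda}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cl}{cl}

\title[The condition number of random group matrices]{The smallest singular value and the condition number of random group matrices}
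\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G$ be a finite group of order $N$, and consider the matrix $(\xi_{gh^{-1}})_{g,h\in G}$, where the $\xi_g$ are i.i.d.\ real random variables with mean zero, variance one and finite moments of all orders. We prove that, for each fixed $t>0$ and as $N\to\infty$, the probability that the smallest singular value exceeds $t$ is asymptotically an explicit function of the degrees and the Frobenius--Schur indicators of the characters of $G$. The groups are arbitrary, apart from a restriction on the linear characters of order $2,3,4,6$ when the entries lie on a lattice. If the orthogonal irreducible representations have total degree $O(\sqrt N)$, or if $G$ has $N^{o(1)}$ conjugacy classes, the approximation is uniform in $t$ and we also obtain the law of the condition number. The Rayleigh law for circulant matrices and Edelman's law are two instances of the formula. For the symmetric group, the condition number divided by the number of involutions has an explicit universal limit law.
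\end{abstract}

\maketitle

\section{\textbf{Introduction}}

\subsection{\textbf{Singular values and condition number}}
We write $\sigma_1(A)\le\sigma_2(A)\le\cdots$ for the singular values of a square matrix $A$. The condition number $\kappa(A)$ is the ratio of the largest to the smallest one, and it governs the loss of precision in solving a linear system. For random matrices, most of the difficulty lies in the denominator. Edelman \cite{Ed} showed that for an $n\times n$ real Gaussian matrix
\begin{equation}\label{eq:edelman}
\Pb(\sqrt n\,\sigma_1>t)\longrightarrow e^{-t^2/2-t},
\end{equation}
and Tao and Vu \cite{TV} extended this to general independent entries.

Circulant matrices of order $N$ contain only $N$ independent variables, and they obey a different law. Barrera and Manrique-Mir\'on \cite{BM} identified it as the Rayleigh law,
\begin{equation}\label{eq:rayleigh}
\Pb(\sigma_1>t)\longrightarrow e^{-t^2/2},
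\end{equation}
which leads to a Fr\'echet law for the condition number. Manrique \cite{Ma} recently obtained a rate of convergence under a third moment assumption. Related limit laws for the minimum modulus of random trigonometric polynomials are proved in \cite{CN,YZ}. In this paper we show that \eqref{eq:edelman} and \eqref{eq:rayleigh} are instances of a single formula, indexed by finite groups.

\subsection{\textbf{Random group matrices}}
Let $G$ be a group of order $N$. The \emph{group matrix}, or $G$-circulant matrix \cite{Di}, with coefficients $(\xi_g)_{g\in G}$ is
\[
\cC_G=(\xi_{gh^{-1}})_{g,h\in G}.
\]
It is the matrix of convolution by $\xi$. Cyclic groups give circulant matrices, and coefficients in $\{0,1\}$ give adjacency matrices of Cayley digraphs. Meckes \cite{Me} found the limiting spectral distribution for abelian groups. Adamczak \cite{Ad} found the limiting distribution of the singular values for general groups, and Zhao \cite{Zh} studied the effect of the Frobenius--Schur types on such limits. These results concern the spectrum as a whole. We know of no earlier limit law for the smallest singular value on non-abelian groups with non-Gaussian coefficients.

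We recall the Fourier decomposition over $\R$; see \cite{Se}. The algebra $\R[G]$ is a direct sum of matrix algebras $M_n(\K)$ with $\K\in\{\R,\mathbb C,\mathbb H\}$. We call the summands \emph{blocks}. A block $\pi$ comes with a unitary representation $\pi:G\to U(n,\K)$ and with the parameters
\[
n=n_\pi,\qquad \beta=\beta_\pi=\dim_\R\K,\qquad \theta=\theta_\pi=\beta n/N .
\]
We omit the index $\pi$ when it is clear. Let $\nu(\chi)$ be the Frobenius--Schur indicator of an irreducible complex character $\chi$. A block with $\beta=1$ corresponds to a character of degree $n$ with $\nu=1$. A block with $\beta=2$ corresponds to two conjugate characters of degree $n$ with $\nu=0$. A block with $\beta=4$ corresponds to a character of degree $2n$ with $\nu=-1$. In particular $\sum_\pi\beta n^2=N$.

Up to multiplicity, the singular values of $\cC_G$ are those of the matrices
\[
A_\pi=\sum_{g\in G}\xi_g\,\pi(g).
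\]
With $\ip XY=\operatorname{Re}\tr(X^*Y)$, the Schur orthogonality relations read
\begin{equation}\label{eq:schur}
\sum_{g\in G}\ip X{\pi(g)}\ip{X'}{\pi'(g)}=\mathbf 1_{\{\pi=\pi'\}}\,\theta_\pi^{-1}\ip X{X'} .
\end{equation}
We reserve the letter $\gamma$ for standard Gaussian coefficients, and then write $Z_\pi$, $\Pb^\gamma$, $\E^\gamma$ in place of $A_\pi$, $\Pb$, $\E$. By \eqref{eq:schur}, the $Z_\pi$ are independent, with i.i.d.\ real coordinates of variance $1/\theta_\pi$. For other coefficients the blocks are dependent, and so in general are the rows and the columns inside each block.

\subsection{\textbf{Main results}}
All limits are taken along an arbitrary sequence of finite groups with $N\to\infty$. We denote the extreme singular values of $\cC_G$ by $\sigma_{\min}$ and $\sigma_{\max}$.

\begin{hyp}[Coefficients]\label{hyp:coef}
The $\xi_g$ are independent copies of a fixed real random variable with mean zero, variance one and finite moments of all orders.
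\end{hyp}

\begin{hyp}[Lattice condition]\label{hyp:lat}
If the law of $\xi_g$ is supported on an arithmetic progression, then $G$ has $o(\sqrt N)$ linear characters of order $2$, and $o(N)$ linear characters of order $3$, $4$ or $6$.
\end{hyp}

Hypothesis~\ref{hyp:lat} holds, for example, for cyclic groups, for groups of order prime to $6$, and whenever $|G/[G,G]|=o(\sqrt N)$.

Let $c(n)=\sqrt{2n}\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$, so that $\max\{n/2,n-1\}\le c(n)\le n$. Define
\begin{equation}\label{eq:Phi}
a_G=\frac1{\sqrt N}\sum_{\nu(\chi)=1}c(\chi(1)),\qquad
\Phi_G(t)=\exp\Big(-\frac{t^2}2-a_Gt\Big)\prod_{\nu(\chi)=-1}\cosh\Big(\frac{\chi(1)\,t}{\sqrt N}\Big).
\end{equation}
Let $\cl(G)$ be the number of conjugacy classes. By Cauchy--Schwarz, $a_G\le\cl(G)^{1/2}$. Finally, let $M_G=N^{-1/2}\max_\pi\|Z_\pi\|$, a maximum of norms of independent Gaussian matrices.

\begin{thm}[Universal law of the extreme singular values]\label{thm:main}
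Assume Hypotheses~\ref{hyp:coef} and~\ref{hyp:lat}.
\begin{itemize}
\item[(i)] For every fixed $t>0$, we have $\Pb(\sigma_{\min}>t)-\Phi_G(t)\to0$.
\item[(ii)] Suppose in addition that $a_G=O(1)$ or that $\cl(G)=N^{o(1)}$. Then
\[
\E\Big[\mathbf 1_{\{\sigma_{\min}>t\}}\,\psi\big(\sigma_{\max}/\sqrt N\big)\Big]-\Phi_G(t)\,\E\psi(M_G)\longrightarrow0,
\]
uniformly over $t\ge0$ and over all $\psi:\R\to[0,1]$ with Lipschitz constant at most $\log N$.
\end{itemize}
\end{thm}

Thus the Rayleigh factor $e^{-t^2/2}$ is present for every group, and only the self-dual representations modify it.

\begin{cor}[Limit laws for the smallest singular value and the condition number]\label{cor:A}
Assume Hypotheses~\ref{hyp:coef} and~\ref{hyp:lat}. The latter is automatic in (iii) and (iv).
\begin{itemize}
\item[(i)] If $a_G=O(1)$ or $\cl(G)=N^{o(1)}$, then $\cC_G$ is invertible with probability tending to one, and
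\[
\sup_{z>0}\big|\Pb(\kappa(\cC_G)\le z)-\E\,\Phi_G(\sqrt N M_G/z)\big|\longrightarrow0 .
\]
\item[(ii)] The Rayleigh law \eqref{eq:rayleigh} holds for $\sigma_{\min}$ if and only if $a_G\to0$. This is the case for groups of odd order. If moreover $\E M_G\to\infty$, then $\kappa(\cC_G)/(\sqrt{N/2}\;\E M_G)$ converges to the Fr\'echet law with distribution function $\exp(-z^{-2})$.
\item[(iii)] For the affine group $\mathrm{Aff}(\mathbb F_q)$, we have $\Pb(\sigma_{\min}>t)\to e^{-t^2/2-t}$ as $q\to\infty$. For its product with the quaternion group $Q_8$, the limit is $e^{-t^2/2-\sqrt2\,t}\cosh(t/\sqrt2)$.
\item[(iv)] Let $G=\mathfrak S_n$ be the symmetric group and $I_n=\#\{g:g^2=e\}$. Then, in distribution,
\[
\frac{I_n}{\sqrt{n!}}\,\sigma_{\min}\longrightarrow\mathsf E,\qquad
\frac{\kappa(\cC_G)}{I_n}\longrightarrow\frac{\max\{2,|\gamma_1|,|\gamma_2|\}}{\mathsf E},
\]
where $\mathsf E$ is standard exponential, $\gamma_1,\gamma_2$ are standard Gaussian, and the three are independent.
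\end{itemize}
\end{cor}

\begin{rem}[Random Cayley digraphs]
Put each element of $G$ in the connection set independently, with a fixed probability $p\in(0,1)$. The adjacency matrix is $\sqrt{p(1-p)}\,\cC_G$ plus a constant matrix, which affects only the trivial block. So all the statements above about $\sigma_{\min}$ alone hold for it, after division by $\sqrt{p(1-p)}$.
\end{rem}

\begin{rem}[Scope of the theorem]
Hypothesis~\ref{hyp:lat} cannot simply be dropped. For random signs on $(\Z/3\Z)^j$ every squared singular value is an integer, whereas $\Phi_G(t)\to e^{-t^2/2}$. If $a_G\to\infty$ and $\cl(G)$ is a power of $N$, as for dihedral groups or $\mathrm{SL}_2(\mathbb F_p)$, we prove only that $\sigma_{\min}\to0$ in probability. For cyclic groups, our moment assumption is stronger than those of \cite{BM,Ma}, and we do not use their results.
\end{rem}

We record three elementary bounds. We have $\log\cosh u\le\min\{u,u^2/2\}$ for $u\ge0$, and $\sum_\chi\chi(1)^2=N$. Also $\sum_\chi\nu(\chi)\chi(1)=\#\{g:g^2=e\}>0$, so that $\sum_{\nu(\chi)=-1}\chi(1)\le2a_G\sqrt N$. Hence
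\begin{equation}\label{eq:Phibounds}
a_G\le-(\log\Phi_G)'(t)\le a_G+t,\qquad \Phi_G(t)\le e^{-a_Gt},\qquad \Phi_G(t)\le e^{-t^2/2+a_Gt}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:A}]
(i) Invertibility is the case $t=0$, $\psi=1$ of Theorem~\ref{thm:main}(ii). Let $\sigma_G$ have tail $\Phi_G$ and be independent of $M_G$. The variable $M_G$ is a $1$-Lipschitz function of $\gamma$, so its variance is at most one. It is also at least the modulus of a standard Gaussian variable. By this and \eqref{eq:Phibounds}, the pairs $((1+a_G)\sigma_G,M_G/\E M_G)$ are tight in $(0,\infty)^2$. Their limit points have independent components, the first of which has a continuous law. By the theorem, $((1+a_G)\sigma_{\min},\sigma_{\max}/(\sqrt N\,\E M_G))$ has the same limits along the same subsequences. The continuous mapping theorem gives the claim, and the convergence is uniform because the limit laws are continuous.

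(ii) If $a_G\to0$, the product in \eqref{eq:Phi} tends to one. Conversely, \eqref{eq:rayleigh} and \eqref{eq:Phibounds} give $\limsup a_G\le t/2$ for all $t>0$. In a group of odd order only the trivial character is real. If $\E M_G\to\infty$, then $M_G/\E M_G\to1$ in probability, and (i) applies.

(iii) The affine group has order $q(q-1)$ and cyclic abelianization. Its only nonlinear irreducible character has degree $q-1$ and $\nu=1$. The group $Q_8$ has four real linear characters and one character of degree $2$ with $\nu=-1$. Insert these data in \eqref{eq:Phi}.

(iv) Here every block has $\beta=1$, and $\cl(G)=e^{O(\sqrt n)}$. Therefore $a_G\sqrt N=I_n+O(\cl(G))$, and $a_G\to\infty$ by the classical asymptotics of $I_n$. Two blocks have size one, and for $n\ge5$ all others have size at least $n-1$. The norm of a Gaussian block of size $d$ exceeds $(2+\varepsilon)\sqrt N$ with probability at most $e^{-\varepsilon^2d/2}$, and it is $(2+o(1))\sqrt N$ in probability as $d\to\infty$. So $M_G\to\max\{2,|\gamma_1|,|\gamma_2|\}$ in distribution.
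\end{proof}

The function $\Phi_G$ comes from the Gaussian case, where the computation is exact.

\begin{prop}[The Gaussian case]\label{prop:gauss}
Let $x=\theta t^2$ and let $\mathbf g$ be a standard Gaussian vector in $\R^n$. Then
\[
\Pb^\gamma(\sigma_1(Z_\pi)>t)=e^{-nx/2}\times
\begin{cases}
\E\exp(-\sqrt x\,|\mathbf g|),&\beta=1,\\
1,&\beta=2,\\
\sum_{j=0}^n n(n-1)\cdots(n-j+1)\,x^j/(2j)!,&\beta=4.
\end{cases}
\]
Consequently $\Pb^\gamma(\sigma_{\min}>t)=(1+o(1))\Phi_G(t)$, uniformly when $(1+a_G)t$ is bounded.
\end{prop}

\begin{proof}
The numbers $\la_i=\theta\sigma_i(Z_\pi)^2$ have joint density proportional to
\[
\prod_i\la_i^{\beta/2-1}e^{-\la_i/2}\prod_{i<j}|\la_i-\la_j|^\beta .
\]
Translating every $\la_i$ by $x$ shows that the probability is $e^{-nx/2}J(x)/J(0)$. Here $J(x)$ is the mean of $\prod_i(\la_i+x)^{\beta/2-1}$ for the weight $\prod e^{-\la_i/2}\prod|\la_i-\la_j|^\beta$. This settles $\beta=2$.

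For $\beta=4$, Aomoto's formula \cite{Ao}, in its Laguerre form, says that the mean of $\la_1\cdots\la_j$ for this weight is $\prod_{i=1}^j2(1+2(n-i))$. Expanding $\prod(\la_i+x)$ gives the stated sum.

For $\beta=1$, the weight describes the eigenvalues of $XX^T$ for an $n\times(n+1)$ standard Gaussian matrix $X$. Writing $\det(XX^T+x)^{-1/2}$ as a Gaussian integral, we get
\[
J(x)=\mathrm{const}\int_{\R^n}e^{-x|y|^2/2}(1+|y|^2)^{-(n+1)/2}\,dy .
\]
The second factor is proportional to the Cauchy density, whose Fourier transform is $e^{-|u|}$. Hence $J(x)/J(0)=\E e^{-\sqrt x|\mathbf g|}$.

Now multiply over the blocks. The factors $e^{-nx/2}$ give exactly $e^{-t^2/2}$. By Gaussian concentration,
\begin{equation}\label{eq:realblock}
\log\E e^{-\sqrt x|\mathbf g|}=-t\,c(n)/\sqrt N+O(t^2n/N).
\end{equation}
For $\beta=4$ the sum equals $\cosh(2nt/\sqrt N)+O(n^3/N^2)$. All these errors add up to $O(N^{-1/2})$.
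\end{proof}

We now describe the proof of Theorem~\ref{thm:main}. It is a local problem: the blocks have norm of order at least $\sqrt N$, while $\sigma_{\min}$ is no larger than a single summand $\xi_g\pi(g)$. Blocks of large and of small dimension need different methods.

For the large blocks, Stein's method and \eqref{eq:schur} give an approximate differential equation for a product of ratios of characteristic polynomials, taken over all these blocks at once. A maximum principle then compares the solution with its Gaussian counterpart. Differential equations for such averages are classical for the Selberg-type ensembles \cite{Ka}. The use of approximate loop equations to identify local statistics was developed, for the bulk and the soft edge, by Bourgade and Huang \cite{BH}.

For the small blocks, we condition on all but a few coefficients and prove a conditional Poisson limit. The remaining coefficients are too few to move the large blocks, and this makes the two families independent. Perturbing the coefficients in order to obtain a Poisson limit is an idea found in \cite{YZ}, and the use of local limit theorems is close in spirit to \cite{CN}. For operator norms we use Lindeberg's method in the manner of \cite{Ch}; see \cite{BvH} for general universality results on norms.

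Subsection~\ref{sub:max} treats $\sigma_{\max}$. Subsections~\ref{sub:deloc}--\ref{sub:loop} treat the large blocks, and Subsection~\ref{sub:small} the small ones. The proof is completed in Subsection~\ref{sub:proof}. Auxiliary lemmas are collected in Appendix~\ref{ap:tools}.

\section{\textbf{Gaussian comparison}}

Let $\cI$ be a set of blocks and $s\in(0,1]$ a scale, both depending on $N$. Throughout this section we assume Hypothesis~\ref{hyp:coef} and
\begin{equation}\label{eq:weights}
\sum_{\pi\in\cI}w_\pi=O(1),\qquad\text{where }w_\pi=(sn/\sqrt N)^{\min\{\beta,2\}} .
\end{equation}
For a fixed continuous function $\varphi\ge0$ with compact support in $[0,\infty)$, put
\[
\cE(\cI)=\exp\Big(-\sum_{\pi\in\cI}\sum_i\varphi\big(\sigma_i(A_\pi)/s\big)\Big).
\]
We prove the following statement, which concerns all the singular values at scale $s$.

\begin{thm}[Comparison]\label{thm:comp}
Assume also Hypothesis~\ref{hyp:lat}. Suppose that $s=1$, or that $\cl(G)/s=N^{o(1)}$. Then, uniformly in $\psi$ as in Theorem~\ref{thm:main},
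\[
\E\big[\psi(\sigma_{\max}/\sqrt N)\,\cE(\cI)\big]-\E\psi(M_G)\;\E^\gamma\cE(\cI)\longrightarrow0 .
\]
\end{thm}

A quantity is \emph{negligible} if it is $O(N^{-C})$ for every $C$. By Hypothesis~\ref{hyp:coef}, we can fix $K=N^{o(1)}$, $K\ge\log N$, such that $\E|\xi_g|^3\mathbf 1_{\{|\xi_g|>K\}}$ is negligible. The same then holds for $\gamma_g$. Constants may depend on the law of $\xi_g$, on the bound in \eqref{eq:weights} and on parameters declared fixed. We write $\partial_g=\partial/\partial\xi_g$, $e_g$ for the coordinate vectors of $\R^G$, and $\Avg_g=N^{-1}\sum_g$. The \emph{Hermitization} of a matrix $A$ is $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$. Where complex scalars are needed, a quaternionic matrix is regarded as a complex matrix of twice the size.

\subsection{\textbf{Smoothing the largest singular value}}\label{sub:max}
Let $\mathbf C$ be the Hermitization of $\cC_G/\sqrt N$ and let $L=\log^3N$. The function $L^{-1}\log\tr e^{L\mathbf C}$ differs from $\sigma_{\max}/\sqrt N$ by $O(\log^{-2}N)$. Compose it with $(1+\psi)/2$, mollified at scale $\log^{-2}N$. By Lemma~\ref{lem:trexp}, the resulting function $\Psi$ on $\R^G$ satisfies
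\begin{equation}\label{eq:Psi}
\tfrac12\le\Psi\le1,\qquad|\partial_g^j\Psi|\le(\log N)^CN^{-j/2}\quad(j=1,2,3),
\end{equation}
and $2\Psi-1=\psi(\sigma_{\max}/\sqrt N)+o(1)$ uniformly. Lemma~\ref{lem:swap} gives $\E\Psi-\E^\gamma\Psi\to0$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\E[\Psi\,\cE(\cI)]-\E\Psi\;\E^\gamma\cE(\cI)\longrightarrow0
\end{equation}
for every $\Psi$ satisfying \eqref{eq:Psi}. Note that $\Psi=1$ is allowed.

\subsection{\textbf{Large blocks: delocalization}}\label{sub:deloc}
In Subsections~\ref{sub:deloc}--\ref{sub:loop} we fix a threshold $n_0$ such that
\begin{equation}\label{eq:n0}
K/s=n_0^{o(1)},\qquad n_0=N^{o(1)},
\end{equation}
and we consider only blocks in $\cI$ with $n\ge n_0$. We write $X\lesssim Y$ for $X\le n_0^{o(1)}Y$, and we set
\[
\rho=n_0^{-1/10},\qquad x_0=n_0^{-1/50},\qquad\tau=(\rho/x_0)^{1/2}=n_0^{-1/25}.
\]
For a block $A=A_\pi$ with $\la_i=\sigma_i(A)^2$, and for $x>0$, let
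\[
\ell_x=\frac12\sum_i\log(\la_i+x),\quad R(x)=\sum_i\frac1{\la_i+x},\quad R_2(x)=\sum_i\frac1{(\la_i+x)^2},\quad Q(x)=\sum_i\frac1{\sqrt{\la_i+x}} .
\]
As a function on $M_n(\K)$, $\ell_x$ has gradient $\nabla\ell_x=(AA^*+x)^{-1}A$, and
\begin{equation}\label{eq:calculus}
\begin{gathered}
\ip A{\nabla\ell_x}=n-xR(x),\qquad\ip{\nabla\ell_x}{\nabla\ell_y}=\frac{xR(x)-yR(y)}{x-y},\\
\dv\nabla\ell_x=\beta xR(x)^2+(\beta-2)\big(R(x)-xR_2(x)\big).
\end{gathered}
\end{equation}
The last formula follows by applying the radial part of the Laplacian,
\[
\sum_i\Big(\partial_{\sigma_i}^2+\frac{\beta-1}{\sigma_i}\partial_{\sigma_i}+\sum_{j\ne i}\frac{2\beta\sigma_i}{\sigma_i^2-\sigma_j^2}\partial_{\sigma_i}\Big).
\]

\begin{lem}[Delocalization]\label{lem:deloc}
Let $P$ and $P'$ be the spectral projections of $AA^*$ and $A^*A$ on $[0,\rho^2N]$. Outside an event of negligible probability, $\|P\pi(g)P'\|\le C\sqrt\rho$ for all large blocks $\pi$ and all $g\in G$.
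\end{lem}

\begin{proof}
Put $x=\rho^2N$ and $Y=x(AA^*+x)^{-1}\,\pi(g)\,x(A^*A+x)^{-1}$. Then $\|P\pi(g)P'\|\le4\|Y\|$. The outer factors of $Y$ are the diagonal blocks of $\sqrt x\operatorname{Im}(\mathbf A-\mathsf i\sqrt x)^{-1}$, where $\mathbf A$ is the Hermitization of $A$. So the derivatives of $Y$ of order $j\le3$, in a direction of operator norm one, have norm at most $Cx^{-j/2}$.

Suppose first that $A$ is Gaussian. By invariance, $\|Y\|$ has the law of $\|DOD\|$, where $D=\operatorname{diag}(x/(\la_i+x))$ and $O$ is an independent Haar element of $U(n,\K)$. A Gaussian matrix $X$ with entries of variance $1/n$ has polar decomposition $O|X|$ with independent factors, and $\E|X|$ is a multiple of the identity bounded below by a constant. Jensen's and Chevet's inequalities give
\[
\E_O\|DOD\|\le C\,\E_X\|DXD\|\le C\|D\|\,\|D\|_\HS/\sqrt n\le C\sqrt{xR(x)/n}.
\]
Gaussian integration by parts and \eqref{eq:calculus} give $\beta\,\E^\gamma(xR)^2\le\theta nx+\E^\gamma xR$. Hence $\E^\gamma xR\le C\rho n$ and $\E^\gamma\|Y\|\le C\sqrt\rho$. By Gaussian concentration, $\Pb^\gamma(\|Y\|>C\sqrt\rho)\le e^{-c\rho^3n}$.

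With $L=\rho^{-1}\log^2N$ it follows that $\E^\gamma\tr e^{LYY^*}\le2Ne^{CL\rho}$. By Lemmas~\ref{lem:swap} and~\ref{lem:trexp}, twice this bound holds for the coefficients $\xi_g\mathbf 1_{\{|\xi_g|\le K\}}$. Markov's inequality and a union bound finish the proof.
\end{proof}

Define $T_g(x)=(AA^*+x)^{-1/4}\pi(g)(A^*A+x)^{-1/4}$. Its operator and Hilbert--Schmidt norms are nonincreasing in $x$, and \eqref{eq:schur} gives
\begin{equation}\label{eq:avgT}
\Avg_g\|T_g(x)\|_\HS^2=Q(x)^2/n .
\end{equation}

\begin{lem}[Stability]\label{lem:stab}
On the event of Lemma~\ref{lem:deloc}, the following hold for all large blocks, all $g$ and all $x\ge x_0$.
\begin{itemize}
\item[(i)] $\|T_g(x)\|\le C\tau$ and $\|T_g(x)\|_\HS^2\le C\rho R(x_0)+Cn/(\rho^3N)$.
\item[(ii)] Adding to $\xi$ a vector $\zeta$ with $\|\zeta\|_1\lesssim1$ changes each $\sigma_i$ by at most $C\tau\|\zeta\|_1\sqrt{\sigma_i^2+x_0}$.
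\item[(iii)] For $|z|\le2K$ and $j=2,3$, we have $|\partial_g^j\ell_x(\xi+ze_g)|\le C\tau^{j-2}\|T_g(x)\|_\HS^2$.
\end{itemize}
\end{lem}

\begin{proof}
Split $\pi(g)=P\pi(g)P'+(1-P)\pi(g)+P\pi(g)(1-P')$. This gives
\[
\|T_g(x_0)\|\le C\tau+2(x_0\rho^2N)^{-1/4}.
\]
H\"older's inequality for the Schatten $4$-norm gives
\[
\|T_g(x_0)\|_\HS\le C\sqrt{\rho R(x_0)}+2R(x_0)^{1/4}\big(n/(\rho^2N)\big)^{1/4},
\]
and (i) follows.

Let $\mathbf B$ be the Hermitization of $\sum_g\zeta_g\pi(g)$ and put $\varepsilon=C\tau\|\zeta\|_1$. By (i), $\pm\mathbf B\le\varepsilon(\mathbf A^2+x_0)^{1/2}$. The maps $u\mapsto u\pm\varepsilon\sqrt{u^2+x_0}$ are increasing, so Weyl's monotonicity principle gives (ii).

Finally, $\ell_x$ is a constant multiple of $\log|\det(\mathbf A-\mathsf i\sqrt x)|$. Hence $\ell_x(\xi+ze_g)-\ell_x(\xi)$ is the same multiple of $\log|\det(1+zU\mathbf T)|$, where $U$ is unitary and $\mathbf T$ is the Hermitization of $T_g(x)$. Since $K\tau\to0$, we may expand the logarithm, and (iii) follows.
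\end{proof}

\subsection{\textbf{Large blocks: counting small singular values}}
For each block put $b=\beta/2$ and
\[
\Delta=\frac{\sqrt N}n\ge1,\qquad\alpha=\min\{b,1\}-\frac1{\log N},\qquad p(x)=\Big(\frac x{\Delta^2}\Big)^\alpha,\qquad\omega(x)=p(x)+\frac x{\Delta^2}.
\]
The function $\omega(x)/x$ is nonincreasing and at least $\Delta^{-2}$.

\begin{lem}[Wegner-type estimate]\label{lem:wegner}
Uniformly over large blocks and $x\ge x_0$,
\[
\E\,xR(x)\lesssim\omega(x),\qquad\E\,xQ(x)^2\lesssim\omega(x).
\]
If $\beta=1$, then also $\E Q(x_0)\lesssim1/\Delta$.
\end{lem}

\begin{proof}
Let $V_j(x)=\E(xR(x))^j$, and let $W<\infty$ be the least number $\ge1$ such that $V_1+V_2\le W\omega$ on $[x_0,\infty)$. We have
\begin{equation}\label{eq:QR}
Q(x)=\frac2\pi\int_0^\infty R(x+u^2)\,du .
\end{equation}
For $y\ge x$, the $L^2(\Pb)$ norm of $R(y)$ is at most $\min\{(W\omega(x)/x)^{1/2}y^{-1/2},\,n/y\}$. Minkowski's inequality gives $\E\,xQ(x)^2\lesssim W\omega(x)$.

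Apply Lemma~\ref{lem:stein} to $\partial_g\ell_x$ and sum over $g$. By \eqref{eq:schur}, \eqref{eq:avgT} and Lemma~\ref{lem:stab}(iii),
\[
\big|\E\big[\dv\nabla\ell_x-\theta\ip A{\nabla\ell_x}\big]\big|\lesssim\tau\,\E Q(x)^2+N^{-10}.
\]
Multiply by $x/2$, and use \eqref{eq:calculus} together with $V_1'=\E(R-xR_2)$. With $W'=3+\tau^{1/2}W$ we obtain
\begin{equation}\label{eq:loop1}
bV_2+(b-1)xV_1'\le W'\omega .
\end{equation}
Now $0\le xV_1'\le V_1$ and $V_2\ge V_1^2$. So \eqref{eq:loop1} gives
\[
V_1^2\le V_2\le2W'\omega+V_1 .
\]
For $x\ge\Delta^2$ we have $W'\omega\ge6$, and this yields $V_1\le W'\omega$.

For $x\le\Delta^2$ we use $V_2\ge\E x^2R_2=V_1-xV_1'$. Then \eqref{eq:loop1} gives $bV_1-xV_1'\le2W'p$, that is, $-(x^{-b}V_1)'\le2W'x^{-b-1}p(x)$. Integrating from $x$ to $\Delta^2$, and using $b-\alpha\ge1/\log N$, we find $V_1(x)\le CW'p(x)\log N$.

Altogether $W\le C(3+\tau^{1/2}W)\log N$, so $W\le C\log N$. This proves the first two bounds. If $\beta=1$, then $V_1(y)\lesssim\sqrt y/\Delta$ for all $y\ge x_0$: use $V_1\le W\omega$ for $y\le\Delta^2$ and $V_1\le\sqrt{W\omega}$ otherwise. Insert this and $R(y)\le n/y$ in \eqref{eq:QR}.
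\end{proof}

\subsection{\textbf{Large blocks: the loop equation and the maximum principle}}\label{sub:loop}
Fix an integer $k$. A \emph{configuration} assigns to each large block $k_\pi\le k$ points $x_{\pi,1},\dots,x_{\pi,k_\pi}$ of $[2x_0,\infty)$. A block is \emph{occupied} if $k_\pi\ge1$. To a configuration we attach the random variable
\[
F=e^{-h}=\prod_\pi\prod_{j=1}^{k_\pi}\prod_i\Big(\frac{\sigma_i(A_\pi)^2+x_0}{\sigma_i(A_\pi)^2+x_{\pi,j}}\Big)^{\beta_\pi/2}\in(0,1].
\]

\begin{lem}[Ratios of characteristic polynomials]\label{lem:ratios}
Let $\Psi$ satisfy \eqref{eq:Psi}. For large $N$, and uniformly over configurations whose points are bounded by a fixed constant,
\[
\big|\E[\Psi F]-\E\Psi\;\E^\gamma F\big|\le n_0^{-1/200}.
\]
\end{lem}

\begin{proof}
Let $f=\E[\Psi F]-\E\Psi\,\E^\gamma F$, regarded as a function on all configurations, bounded or not. It is smooth in the points, and symmetric in the points of each block.

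\smallskip
\emph{Step 1: an exact identity.} For an occupied block we abbreviate $x_j=x_{\pi,j}$ and $x=x_\pi=x_{\pi,1}$. Define
\[
\cL_\pi=x\,\partial_{x_1}^2+\Big(1-bk_\pi-\frac{\theta x}2\Big)\partial_{x_1}+b\sum_{j=2}^{k_\pi}\frac{x\,\partial_{x_1}-x_j\partial_{x_j}}{x-x_j}-\frac{b^2}{\Delta^2}.
\]
On symmetric functions, the $j$-th quotient extends continuously to $x_j=x$, where it equals $\partial_{x_1}+\frac x2(\partial_{x_1}-\partial_{x_j})^2$. Consequently $\cL_\pi f_0\le0$ at every positive local maximum of a smooth symmetric function $f_0$.

In the rest of the proof, sums over $\pi$ run over the occupied blocks. Let $y_g=\sum_\pi\partial_g\ell_{\pi,x_\pi}$. By \eqref{eq:schur},
\[
\sum_g\big[\partial_g(y_gF)-\xi_gy_gF\big]=F\sum_\pi\Big\{\theta^{-1}\big(\dv\nabla\ell_x-\ip{\nabla\ell_x}{\nabla_\pi h}\big)-\ip A{\nabla\ell_x}\Big\},
\]
where $\nabla_\pi h=\beta\sum_{j\ge1}(\nabla\ell_{x_j}-\nabla\ell_{x_0})$. By \eqref{eq:calculus}, the expression in braces, multiplied by $b\theta/2$, equals
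\[
b^2xR^2+bxR_2-bR+b^2k_\pi\frac{xR-x_0R(x_0)}{x-x_0}-b^2\sum_{j\ge2}\frac{xR-x_jR(x_j)}{x-x_j}-\frac{b\theta}2(n-xR),
\]
with $R=R(x)$ and $R_2=R_2(x)$. Since $\partial_{x_j}F=-bR(x_j)F$ and $\partial_{x_1}^2F=(b^2R^2+bR_2)F$, we conclude that
\begin{equation}\label{eq:identity}
\Avg_g\big[\partial_g(y_gF)-\xi_gy_gF\big]=\sum_\pi\frac1{b^2n}\Big[\cL_\pi F-b^2k_\pi\,\frac{x_0(R(x_0)-R(x))}{x-x_0}\,F\Big].
\end{equation}
By Lemma~\ref{lem:wegner}, the last term in the brackets has expected modulus $\lesssim\omega(x_0)/x$.

\smallskip
\emph{Step 2: the error in Stein's identity.} We apply Lemma~\ref{lem:stein} to $y_gF\Psi$. Its derivatives are bounded by a power of $N$, so we may work on the event of Lemma~\ref{lem:deloc}. Note that
\[
h=\sum_\pi b\sum_{i,j}\log\Big(1+\frac{x_{\pi,j}-x_0}{\la_i+x_0}\Big)\ge\frac14\sum_\pi x_0R_\pi(x_0).
\]
By Lemma~\ref{lem:stab}(ii), we have $|\partial_gh|\le C\tau h$, and $h(\xi+ze_g)=(1+O(K\tau))h(\xi)$ for $|z|\le2K$. If $h(\xi)>\log^2N$, then $F$ is negligible on this whole segment. Assume therefore that $h(\xi)\le\log^2N$. Then $F(\xi+ze_g)\le2F(\xi)$ on the segment. Put
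\[
v_g^2=(\partial_gh)^2+\sum_\pi\|T_{\pi,g}(x_0)\|_\HS^2+\frac1N,\qquad q=\sum_\pi\frac{Q_\pi(x_0)^2}{n_\pi}.
\]
Since $\sum_\pi n_\pi/N\le1/n_0$, Lemma~\ref{lem:stab}(i) gives $v_g\lesssim\tau$. By \eqref{eq:schur}, \eqref{eq:avgT} and the bound $\|\nabla\ell_x\|_\HS\le Q(x_0)$,
\[
\Avg_g(v_g^2+y_g^2)\le C(q+1/N).
\]

Let $y(z)$ and $\hat h(z)$ be the values of $y_g$ and $h-\log\Psi$ at $\xi+ze_g$. Lemma~\ref{lem:stab}(iii) and \eqref{eq:Psi} give, for $|z|\le2K$,
\[
|y|\lesssim|y_g|+v_g^2,\qquad|y'|+|\hat h''|\lesssim v_g^2,\qquad|y''|\lesssim\tau v_g^2,\qquad|\hat h'|\lesssim v_g .
\]
Hence
\[
\big|(ye^{-\hat h})''\big|=e^{-\hat h}\big|y''-2y'\hat h'+y(\hat h'^2-\hat h'')\big|\lesssim\tau F\,(v_g^2+y_g^2).
\]
The term in which the derivative falls on $\Psi$ obeys
\[
\Avg_g|y_g\partial_g\Psi|\lesssim\sqrt{q/N}\le\tau q+\frac1{\tau N}\le\tau\Big(q+\frac{n_0}N\Big).
\]
So the expectation of $\Psi$ times the left side of \eqref{eq:identity} is $\lesssim\tau(\E[Fq]+n_0/N)$ in modulus. If some block is occupied, then $n_0/N\le\sum_\pi1/(n\Delta^2)$.

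It remains to bound $\E[FQ_\pi(x_0)^2]$. Let $r_i=((\la_i+x_0)/(\la_i+x))^{1/2}\le1$, so that $F\le\prod_ir_i^\beta$. We have $F\le r_ir_j$ if $i\ne j$ or $\beta\ge2$, and $F\le r_i$ always. Expanding the square, we get
\[
FQ(x_0)^2\le Q(x)^2+\mathbf 1_{\{\beta=1\}}Q(x_0)/\sqrt x .
\]
By Lemma~\ref{lem:wegner}, the expectation is $\lesssim\omega(x)/x$. All of this applies equally to Gaussian coefficients with $\Psi=1$. We have proved that, uniformly over all configurations,
\begin{equation}\label{eq:approxeq}
\Big|\sum_\pi\frac{\cL_\pi f}{b^2n}\Big|\lesssim\sum_\pi\frac{\tau\omega_\pi(x_\pi)+\omega_\pi(x_0)}{n\,x_\pi}.
\end{equation}

\smallskip
\emph{Step 3: a barrier.} Define
\[
u_\pi(x)=n_0^{1/1000}\big[\tau p_\pi(x)+\omega_\pi(x_0)\log(x/x_0)\big],\qquad U=\sum_\pi\sum_{j\ge1}u_\pi(x_{\pi,j}).
\]
Each $u=u_\pi$ is positive, increasing and concave on $[2x_0,\infty)$. Concavity gives $(xu'(x)-yu'(y))/(x-y)\le u'(x)$. Using also $p(x)(1+x/\Delta^2)\ge\omega(x)/2$, we obtain
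\begin{equation}\label{eq:barrier}
\cL_\pi U\le xu''+(1-b)u'-\frac{b^2u}{\Delta^2}\le-\frac{c\,n_0^{1/1000}}{\log N}\cdot\frac{\tau\omega(x)+\omega(x_0)}x .
\end{equation}

We claim that $f\le U$. Otherwise $f-U$ attains a positive maximum over all configurations, because $f$ is bounded and $U\to\infty$ when any point tends to infinity. The maximizer is not the empty configuration, where $f=U=0$. None of its points equals $2x_0$. Indeed, deleting such a point changes $F$ by at most $2x_0R(x_0)$, and so changes $f$ by $\lesssim\omega(x_0)$. It lowers $U$ by $u(2x_0)$, which is a larger amount, and so it would increase $f-U$.

Thus the maximum is interior, and $\cL_\pi f\le\cL_\pi U$ there for every occupied block. This contradicts \eqref{eq:approxeq} and \eqref{eq:barrier} for large $N$. The same argument applies to $-f$, so $|f|\le U$.

Finally, $p_\pi(x)\le C(x/s^2)^{\min\{b,1\}}w_\pi$ for $x\ge x_0$. If the points are bounded, \eqref{eq:weights} gives $U\lesssim n_0^{1/1000}(\tau+\sqrt{x_0})$, which proves the lemma.
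\end{proof}

The quantity $\E^\gamma F$ can be as small as a power of $N$, so Lemma~\ref{lem:ratios} does not give the limit law directly. We use it on randomly thinned configurations.

\begin{prop}[Comparison for large blocks]\label{prop:large}
Assume \eqref{eq:n0} and that $n_\pi\ge n_0$ for all $\pi\in\cI$. Then \eqref{eq:goal} holds. Moreover, for each fixed $t$, the number of singular values of these blocks in $[0,ts]$ is tight.
\end{prop}

\begin{proof}
For a block put $\mu_i=(\la_i+x_0)/s^2$. For rational $y>0$ let
\[
z_\pi(y)=\prod_i\Big(\frac{\mu_i}{\mu_i+y}\Big)^2,\qquad X_\pi=1-z_\pi(1),\qquad H_\pi=1-\exp\Big(-\sum_i\varphi(\sqrt{\mu_i})\Big).
\]
The variable $z_\pi(y)$ is the contribution to $F$ of $4/\beta$ points placed at $x_0+ys^2$. Fix $\varepsilon\in(0,1/2)$ and an integer $q\ge2$. Lemma~\ref{lem:SW} provides a fixed polynomial $P$ in finitely many of the $z(y)$ such that
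\[
0\le P_\pi\le1-\varepsilon,\qquad P_\pi\le CX_\pi^2,\qquad|H_\pi-P_\pi|\le P'_\pi:=X_\pi^q+C\varepsilon X_\pi^2 .
\]
Both $P$ and $P'$ vanish when all variables equal one. Hence they are linear combinations of $1-F^{(l)}$ for finitely many monomials $F^{(l)}$. Put
\[
Y_\pi=\sum_l(1-F_\pi^{(l)}),\qquad\eta=\log^{-2}N,\qquad\Omega=\prod_\pi(1-\eta Y_\pi).
\]
For $P^*\in\{P,P'\}$ consider the polynomial
\[
g(u)=\E\Big[\Psi\prod_\pi(1-\eta Y_\pi-uP^*_\pi)\Big]-\E\Psi\;\E^\gamma\prod_\pi(1-\eta Y_\pi-uP^*_\pi).
\]
Let $c>0$ be a small constant. For complex $|u|\le c\eta$, every factor has modulus at most one, so $|g(u)|\le2$. For real $|u|\le c\eta$, every factor is a convex combination of $1$ and the $F_\pi^{(l)}$, with deterministic coefficients. Then $g(u)$ is an average of the differences in Lemma~\ref{lem:ratios}, and $|g(u)|\le n_0^{-1/200}$.

By the two-constants theorem, $|g|\le2n_0^{-c'}$ on the disc $|u|\le c\eta/2$. By Cauchy's estimates, each fixed Taylor coefficient of $g$ tends to zero. Write $\tilde P^*_\pi=P_\pi^*/(1-\eta Y_\pi)=(1+o(1))P^*_\pi$, and let $\mathsf e_j$ be the $j$-th elementary symmetric function of a family indexed by the blocks. We have shown that, for each $j\ge0$,
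\begin{equation}\label{eq:esym}
\E[\Psi\,\Omega\,\mathsf e_j(\tilde P^*)]-\E\Psi\;\E^\gamma[\Omega\,\mathsf e_j(\tilde P^*)]\longrightarrow0 .
\end{equation}

For Gaussian coefficients, the variable $\Xi_\pi=s^2\tr(Z_\pi^*Z_\pi)^{-1}$ satisfies
\begin{equation}\label{eq:Xi}
\Pb^\gamma(\Xi_\pi\ge y)\le Cw_\pi\,y^{-\min\{b,1\}}
\end{equation}
by Lemma~\ref{lem:gaussblock}, and $z_\pi(y)\ge e^{-2y\Xi_\pi}$. It follows that
\[
\sum_\pi\E^\gamma Y_\pi=O(\log N),\qquad\sum_\pi\E^\gamma X_\pi^q\le c_q,
\]
where $c_2<\infty$ and $c_q\to0$ as $q\to\infty$. So $\E^\gamma\Omega\to1$, and then $\E\Omega\to1$ by \eqref{eq:esym}. By independence, $\E^\gamma\mathsf e_j(\tilde P)\le C^j/j!$. Since $0\le\tilde P_\pi\le1$, Bonferroni's inequalities and \eqref{eq:esym} give
\[
\E\Big[\Psi\,\Omega\prod_\pi(1-\tilde P_\pi)\Big]-\E\Psi\;\E^\gamma\Big[\Omega\prod_\pi(1-\tilde P_\pi)\Big]\longrightarrow0 .
\]
Replacing $\tilde P$ by $H$ costs at most $C(c_q+\varepsilon)+o(1)$, by the case $j=1$ of \eqref{eq:esym}. Removing $\Omega$ costs $o(1)$. Letting $q\to\infty$ and $\varepsilon\to0$, we obtain \eqref{eq:goal} with $\sqrt{\mu_i}$ in place of $\sigma_i/s$.

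In the Gaussian model, the number of $\mu_i$ in a bounded interval is tight by \eqref{eq:Xi}. Applying what we have just proved to small multiples of $\varphi$ shows that it is tight for $\xi$ as well. Since $x_0/s^2\to0$, we may now replace $\sqrt{\mu_i}$ by $\sigma_i/s$.
\end{proof}

\subsection{\textbf{Small blocks}}\label{sub:small}
In this subsection the integers $D$ and $m$ satisfy
\begin{equation}\label{eq:Dm}
K=D^{o(1)},\qquad D=m^{o(1)},\qquad m=N^{o(1)},
\end{equation}
and a block is \emph{small} if $n\le D$. Let $\phi$ be the characteristic function of $\xi_g$, and let $\Lambda=\{u:|\phi(u)|=1\}$. This set is $\{0\}$ in the non-lattice case and a lattice otherwise. On every bounded interval,
\begin{equation}\label{eq:charf}
1-|\phi(u)|\ge c\dist(u,\Lambda)^2 .
\end{equation}

We first choose an enumeration $g_1,\dots,g_N$ of $G$. Consider the functions $f(g)=\sum_\pi\ip{\Theta_\pi}{\pi(g)}$, where the sum runs over at most $D$ small blocks and $\|\Theta_\pi\|_\HS\le D$. We require that, for all such $f$, all $j\ge m$, and both $\varrho(u)=u^2$ and $\varrho(u)=\dist(u,\Lambda)^2$,
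\begin{equation}\label{eq:design}
\Big|\frac1j\sum_{i\le j}\varrho(f(g_i))-\Avg_g\varrho(f(g))\Big|\le m^{-2/5}.
\end{equation}
A uniformly random enumeration has this property with high probability. Indeed, the functions $\varrho\circ f$ are bounded by $m^{o(1)}$ and admit a $1/m$-net of cardinality $\exp(m^{o(1)})$. For each of them and each $j$, Hoeffding's inequality for sampling without replacement bounds the probability of a deviation $m^{-2/5}/2$ by $\exp(-m^{1/5-o(1)})$.

Let $S=\{g_1,\dots,g_m\}$ and write
\[
A_\pi=A_\pi^\circ+B_\pi,\qquad B_\pi=\sum_{g\in S}\xi_g\pi(g),\qquad\Gamma_\pi=\sum_{g\in S}\gamma_g\pi(g),
\]
with $\gamma$ independent of $\xi$. A \emph{tuple} is a list $\pi_1,\dots,\pi_k$ of distinct small blocks, with $k$ fixed. We index its data by $i$, and we put $d=\sum_i\beta_i$.

\begin{lem}[Comparison after partial smoothing]\label{lem:meso}
Uniformly over tuples and measurable functions $H$ with values in $[0,1]$,
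\[
\E H\big((A_i^\circ+\Gamma_i)_i\big)=(1+o(1))\,\E^\gamma H\big((Z_i)_i\big)+\text{a negligible error}.
\]
\end{lem}

\begin{proof}
We replace $\xi_{g_{j+1}}$ by $\gamma_{g_{j+1}}$ for $j=m,\dots,N-1$ in turn. By \eqref{eq:schur} and \eqref{eq:design}, the first $j$ coefficients, which are Gaussian at that stage, contribute a vector with covariance at least $j/(8D)$ times the identity. The direction $(\pi_i(g_{j+1}))_i$ therefore has Cameron--Martin norm at most $CD/\sqrt j$.

Let $f(z)$ be $e^{-\log^2N}$ plus the expectation of $H$ over the first $j$ coefficients, as a function of the value $z$ of the next one. Gaussian integration by parts expresses $f^{(l)}$ through the $l$-th Hermite polynomial of a standard Gaussian variable. Splitting according to whether this variable exceeds $2\log N$ in modulus, we get $|f^{(l)}|\le(CD\log N/\sqrt j)^lf$ for $l\le3$. By Lemma~\ref{lem:swap}, the total multiplicative error is $1+O((D\log N)^3m^{-1/2})=1+o(1)$.
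\end{proof}

Put $r=D^2\sqrt m$. By Hoeffding's inequality, applied to each real coordinate after truncation at $K$, the events $\|B_\pi\|>r$ and $\|\Gamma_\pi\|>r$ have negligible probability. Call a block \emph{active} if $\sigma_1(A^\circ_\pi)\le2r$. Lemmas~\ref{lem:meso} and~\ref{lem:gaussblock} give
\begin{equation}\label{eq:active}
\Pb(\pi_1,\dots,\pi_k\text{ are all active})\le m^{d/2+o(1)}\prod_i(n_i/\sqrt N)^{\beta_i}.
\end{equation}
In particular, for each small block and each fixed $t$,
\begin{equation}\label{eq:crude}
\Pb(\sigma_1(A_\pi)\le t)\le N^{-\beta/2+o(1)}.
\end{equation}

For the rest of this subsection, let $s=1$, assume Hypothesis~\ref{hyp:lat}, and let $\cI$ consist of small blocks. By \eqref{eq:crude}, with probability $1-o(1)$ no block with $\beta=4$ affects $\cE(\cI)$. In the lattice case the same holds for the linear characters of order $1,2,3,4$ or $6$. Indeed, Esseen's concentration inequality gives $\Pb(|A_\pi|\le t)\le CN^{-\beta/2}$ for a linear character, and Hypothesis~\ref{hyp:lat} applies. These bounds hold for Gaussian coefficients too. We remove all these blocks from $\cI$. From now on tuples are taken from the remaining blocks, for which $\beta\le2$ and $w_\pi=(n/\sqrt N)^\beta$.

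Given a tuple and unit vectors $u_i,v_i\in\K_i^{n_i}$, define
\[
f_z(g)=\sum_i\operatorname{Re}\big(\bar z_i\,u_i^*\pi_i(g)v_i\big),\qquad z\in\textstyle\bigoplus_i\K_i=\R^d .
\]
We use the norm $\|f\|_2^2=\Avg_gf(g)^2$. By \eqref{eq:schur},
\begin{equation}\label{eq:fz}
\|f_z\|_2^2=\sum_i\frac{|z_i|^2}{\beta_in_i}\ge\frac{|z|^2}{2D},\qquad\max_g|f_z(g)|\le\sqrt k\,|z| .
\end{equation}
Fix $c_0>0$ so small that $\dist(f_z,\Lambda)=|f_z|$ whenever $|z|\le c_0$, and fix $L>c_0$. We say that the vectors are \emph{$\delta$-resonant} if $\|\dist(f_z,\Lambda)\|_2\le\delta$ for some $z$ with $c_0\le|z|\le L$. This property depends only on the lines spanned by the vectors.

\begin{lem}[Resonances are rare]\label{lem:res}
Let $\delta=2m^{-1/8}$, and let the $u_i,v_i$ be independent and uniformly distributed. Then, for large $N$,
\[
\sum_{\text{tuples}}\Big(\prod_iw_i\Big)\,\Pb(\text{the vectors are $\delta$-resonant})\le m^{-1/17}.
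\]
\end{lem}

\begin{proof}
If $\Lambda=\{0\}$, there is no resonance, by \eqref{eq:fz}. Otherwise we rescale so that $\Lambda=\Z$, which affects only constants.

Consider an index $i$ with $n=n_i\ge2$, and condition on all vectors except $v_i$. Then $f_z$ is a linear function of the parameter $(y,(z_l)_{l\ne i})$, where $y=v_i\bar z_i$. The parameter space has real dimension at most $\beta n+2k$, and the two inequalities in \eqref{eq:fz} hold on all of it. Cover its ball of radius $L$ by $C^{\beta n+2k}$ sets of diameter less than $1/(2\sqrt k)$.

Suppose that two parameters in the same set give functions within $\delta$ of the integers in the norm $\|\cdot\|_2$. Their difference is less than $1/2$ everywhere, so it has norm at most $2\delta$. Hence the two parameters are within $3\delta\sqrt D$ of each other. In a resonance, $y$ therefore lies within $3\delta\sqrt D$ of one of $C^{\beta n+2k}$ points that do not depend on $v_i$. If also $|z_i|\ge\sqrt\delta$, the line of $v_i$ passes within $6\sqrt{\delta D}$ of one of as many fixed unit vectors. This has probability at most
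\[
C^{\beta n+2k}\big(C\sqrt{\delta D}\big)^{\beta(n-1)}\le m^{-1/16+o(1)} .
\]

Outside these events, every resonant $z$ has $|z_i|\le\sqrt\delta$ whenever $n_i\ge2$. The other blocks of the tuple are linear characters $\chi_i$ of order not in $\{1,2,3,4,6\}$. Absorbing phases into the $z_i$, we find that $f=\sum\operatorname{Re}(\bar z_i\chi_i)$ satisfies $\|\dist(f,\Z)\|_2=o(1)$.

Fix a small constant $\eta>0$. For each character $\chi_i$ of the tuple, consider the Bohr set
\[
\mathcal B_i=\{h\in G:|\chi_l(h)-1|\le\eta\text{ for all the other characters }\chi_l\}.
\]
By the pigeonhole principle, its density is at least $c(\eta,k)>0$. For $h\in\mathcal B_i$,
\[
f(hg)-f(g)=\operatorname{Re}\big(\bar z_i(\chi_i(h)-1)\chi_i(g)\big)+O(kL\eta).
\]
Lemma~\ref{lem:char} now gives $|z_i|\,|\chi_i(h)-1|\le C\eta+o(1)$, with $C$ independent of $\eta$. Suppose that each $\mathcal B_i$ contains an element $h$ with $|\chi_i(h)-1|\ge1/2$. Then $|z|<c_0$ if $\eta$ is small enough, which is a contradiction.

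So for some $i$ we have $\operatorname{Re}\chi_i>1/2$ on $\mathcal B_i$. Given the other members of the tuple, Parseval's inequality for the indicator of $\mathcal B_i$ leaves at most $4/c(\eta,k)$ choices for $\chi_i$. Each of them has weight $1/N$. By \eqref{eq:weights}, such tuples have total weight $O(1/N)$.
\end{proof}

\begin{prop}[Conditional Poisson limit]\label{prop:small}
Let $\mathcal F^\circ$ be the $\sigma$-field generated by $(\xi_g)_{g\notin S}$. Then
\[
\E[\cE(\cI)\mid\mathcal F^\circ]-\E^\gamma\cE(\cI)\longrightarrow0\qquad\text{in }L^1 .
\]
\end{prop}

\begin{proof}
Let $H=1-e^{-\varphi}$, which we may assume is not identically zero, and let $\mu=\sum_{\pi\in\cI}\E^\gamma H(\sigma_1(Z_\pi))$. By Lemma~\ref{lem:gaussblock}, $\mu=O(1)$.

Call a block \emph{degenerate} if $n\ge2$ and $\sigma_2(A_\pi^\circ)\le m^2$. By Lemmas~\ref{lem:meso} and~\ref{lem:gaussblock}, this has probability at most $N^{-2\beta+o(1)}$. Hence $\cE(\cI)=\prod_\pi(1-H(\sigma_1(A_\pi)))$ with probability $1-o(1)$. The same holds in the Gaussian model, so $\E^\gamma\cE(\cI)=e^{-\mu}+o(1)$.

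Let $\mathfrak g_\pi$ be the centered Gaussian density on $\K=\R^\beta$ with variance $m/(\beta n)$ in each coordinate. Put
\[
q_\pi=\mathbf 1_{\{\pi\text{ is active}\}}\;\mathfrak g_\pi(\sigma_1(A_\pi^\circ))\int_\K H(|y|)\,dy\le m^{-\beta/2+o(1)} .
\]
We claim that, for each fixed $k$ and $\varepsilon>0$,
\begin{equation}\label{eq:claim}
\sum_{\text{tuples}}\E\Big|\E\Big[\prod_iH(\sigma_1(A_i))\,\Big|\,\mathcal F^\circ\Big]-\prod_iq_i\Big|\le\varepsilon\sum_{\text{tuples}}\E\prod_iq_i+o(1).
\end{equation}
Tuples with an inactive block contribute a negligible amount. The event that all blocks of a tuple are active and one is degenerate has probability at most $N^{-1+o(1)}\prod_iw_i$, so it contributes $o(1)$. It remains to consider tuples whose blocks are active and not degenerate.

Let $u_i,v_i$ be singular vectors with $A_i^\circ v_i=\sigma_1(A_i^\circ)u_i$. Write $A_i$ in the singular bases of $A_i^\circ$ and take a Schur complement. When $\|B_i\|\le r$, this gives
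\[
\sigma_1(A_i)=\big|\sigma_1(A_i^\circ)+Y_i\big|+O(r^2/m^2),\qquad Y_i=u_i^*B_iv_i,
\]
and the error is $o(1)$. Given $\mathcal F^\circ$, the vector $Y=(Y_i)\in\R^d$ has characteristic function $\phi_Y(z)=\prod_{g\in S}\phi(f_z(g))$. We estimate it in three ranges, using \eqref{eq:charf}, \eqref{eq:design} and \eqref{eq:fz}.
\begin{itemize}
\item For $|z|\le m^{-0.49}$, Taylor expansion gives
\[
\phi_Y(z)=\big(1+O(m^{-0.38})\big)\exp\Big(-\frac m2\sum_i\frac{|z_i|^2}{\beta_in_i}\Big).
\]
\item For $|z|\le c_0$, we have $|\phi_Y(z)|\le\exp(-cm|z|^2/D)$.
\item For $c_0\le|z|\le L$, we have $|\phi_Y(z)|\le\exp(-cm^{3/4})$, unless the vectors are $m^{-1/8}$-resonant.
\end{itemize}
Let $h$ be a fixed function on $\R^d$ that is $O((1+|y|)^{-d-2})$ and whose Fourier transform is supported in $|z|\le L$. If there is no resonance, Fourier inversion gives, uniformly in $y\in\R^d$,
\[
\E[h(y+Y)\mid\mathcal F^\circ]=\Big(\int h\Big)\prod_i\mathfrak g_i(y_i)+O(m^{-d/2-1/3}).
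\]
As in the usual proof of the local limit theorem, we can place $\prod_iH(|y_i|)$ between two such functions whose integrals are arbitrarily close, with a strict margin on a given ball. This choice determines $L$, and the margin absorbs the error $O(r^2/m^2)$. Thus the difference in \eqref{eq:claim} is at most $\varepsilon\prod_iq_i+O(m^{-d/2-1/3})$ when there is no resonance. By \eqref{eq:active}, these last errors add up to $o(1)$.

If there is a resonance, a majorant with Fourier support in $|z|\le c_0$ still bounds the difference by $m^{-d/2+o(1)}$. In that case, when $\|\Gamma_i\|\le r$ for all $i$, we have $\sigma_1(A_i^\circ+\Gamma_i)\le3r$. Moreover the bottom singular lines of $A_i^\circ+\Gamma_i$ are within $O(r/m^2)$ of those of $A_i^\circ$, so they are $2m^{-1/8}$-resonant. For Gaussian blocks these lines are independent, uniform, and independent of the singular values. By Lemmas~\ref{lem:meso}, \ref{lem:gaussblock} and~\ref{lem:res}, resonant tuples contribute at most $m^{-1/17+o(1)}$. This proves \eqref{eq:claim}.

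The same argument proves \eqref{eq:claim} with $A_i^\circ+\Gamma_i$ in place of $A_i$, with the same $q_i$ and with no resonances to consider. For that model, Lemma~\ref{lem:meso} gives
\[
\sum_{\text{tuples}}\E\prod_iH(\sigma_1(A_i^\circ+\Gamma_i))=\mu^k+o(1).
\]
Hence $\sum_{\text{tuples}}\E\prod_iq_i=\mu^k+o(1)$. Since $\max_\pi q_\pi\to0$, the cases $k=1,2$ show that $\sum_\pi q_\pi-\mu\to0$ in probability. Returning to \eqref{eq:claim}, we get, for each $k$,
\[
\sum_{\text{tuples}}\E\Big[\prod_iH(\sigma_1(A_i))\,\Big|\,\mathcal F^\circ\Big]-\mu^k\longrightarrow0\quad\text{in probability}.
\]
By Bonferroni's inequalities, $\E[\cE(\cI)\mid\mathcal F^\circ]-e^{-\mu}\to0$ in probability. These variables are bounded, so the convergence holds in $L^1$.
\end{proof}

\subsection{\textbf{Proof of Theorem~\ref{thm:main}}}\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
We must prove \eqref{eq:goal}. Suppose first that $\cl(G)/s=N^{o(1)}$. Choose $D$ and $m$ satisfying \eqref{eq:Dm} and $1/s=D^{o(1)}$. There are only $N^{o(1)}$ blocks. By \eqref{eq:crude}, the small ones do not affect $\cE(\cI)$ with probability $1-o(1)$, in either model. Proposition~\ref{prop:large} with $n_0=D$ handles the others.

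Now let $s=1$. Let the integer $J$ tend to infinity so slowly that $K^{J^{2J+1}}=N^{o(1)}$. The $J$ intervals $(K^{J^{2i-1}},K^{J^{2i+1}})$, $1\le i\le J$, are disjoint. By \eqref{eq:weights}, the blocks of $\cI$ with dimension in one of them have total weight $O(1/J)$. We may take $K$ to be an integer. Call this interval $(D,n_0)$ and put $m=D^J$, so that $n_0=m^J$. Split $\cI$ into $\cI_1$, $\cI_2$ and $\cI_3$, according as $n\le D$, $D<n<n_0$ or $n\ge n_0$.

By Lemma~\ref{lem:gaussblock}, $\E^\gamma\cE(\cI_2)\to1$. Proposition~\ref{prop:large}, with threshold $D$, then gives $\E\cE(\cI_2)\to1$. So $\cI_2$ may be ignored.

Next, set the coefficients indexed by $S$ to zero. With probability $1-o(1)$, this perturbation has $\ell^1$ norm at most $mK=n_0^{o(1)}$. By \eqref{eq:Psi}, Lemma~\ref{lem:stab}(ii) and the tightness in Proposition~\ref{prop:large}, it changes $\Psi\,\cE(\cI_3)$ by $o(1)$ in probability. The perturbed variable is $\mathcal F^\circ$-measurable. Hence Propositions~\ref{prop:small} and~\ref{prop:large} give
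\[
\E[\Psi\,\cE(\cI_3)\,\cE(\cI_1)]=\E[\Psi\,\cE(\cI_3)]\;\E^\gamma\cE(\cI_1)+o(1)=\E\Psi\;\E^\gamma\cE(\cI_3)\,\E^\gamma\cE(\cI_1)+o(1).
\]
Gaussian blocks are independent, so this is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (ii), let $\cI$ be the set of all blocks. Take $s=1$ if $a_G=O(1)$, and $s=1/(1+a_G)$ otherwise. Then $\sum_\pi w_\pi\le2sa_G+1$, and Theorem~\ref{thm:comp} applies. Fix $u,\varepsilon>0$. Let $\varphi$ equal $1/\varepsilon$ on $[0,u]$ and vanish beyond $u+\varepsilon$. Then
\[
\mathbf 1_{\{\sigma_{\min}>(u+\varepsilon)s\}}\le\cE(\cI)\le\mathbf 1_{\{\sigma_{\min}>us\}}+e^{-1/\varepsilon}.
\]
By \eqref{eq:Phibounds}, the functions $u\mapsto\Phi_G(us)$ are equicontinuous, equal one at $u=0$, and tend to zero uniformly as $u\to\infty$. Together with Proposition~\ref{prop:gauss}, this proves (ii) at $t=us$ for each fixed $u>0$. Monotonicity in $t$ makes the convergence uniform over $t\ge0$.

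For (i), we may pass to a subsequence along which $a_G$ is bounded or tends to infinity. The first case is contained in (ii). In the second case $\Phi_G(t)\to0$. Fix a large number $a$ and take $s=1$. Since each $w_\pi\le1$, we can choose a set $\cI$ of blocks with $\beta=1$ whose total weight lies in $[a,a+1]$. Let $\varphi$ equal $a$ on $[0,t/2]$ and vanish beyond $t$. By Theorem~\ref{thm:comp}, Proposition~\ref{prop:gauss} and \eqref{eq:realblock},
\[
\Pb(\sigma_{\min}>t)\le\E\cE(\cI)=\E^\gamma\cE(\cI)+o(1)\le e^{-a}+e^{-at/4}+o(1).
\]
Letting $a\to\infty$ completes the proof.
\end{proof}

\appendix
\section{\textbf{Tools}}\label{ap:tools}

\begin{lem}[Lindeberg replacement]\label{lem:swap}
Let $f>0$ satisfy $|f^{(j)}|\le\vartheta^jf$ on $\R$ for $j=1,2,3$, where $\vartheta\le1/K$. Then
\[
\E f(\xi_g\mathbf 1_{\{|\xi_g|\le K\}})=\big(1+O(\vartheta^3+N^{-10})\big)\,\E f(\gamma_g).
\]
In particular, suppose that a function on $\R^G$ satisfies these bounds in each coordinate with $\vartheta=N^{-1/2+o(1)}$. Then its expectations for truncated and for Gaussian coefficients have ratio $1+o(1)$.
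\end{lem}

\begin{proof}
We have $f(z)\le e^{\vartheta|z|}f(0)$. By Taylor's formula, both expectations are equal to $f(0)+\frac12f''(0)+O((\vartheta^3+N^{-10})f(0))$. For the last statement, replace the $N$ coordinates one at a time.
\end{proof}

\begin{lem}[Trace exponentials]\label{lem:trexp}
Let $M(z)$ be Hermitian matrices with $\|M^{(j)}\|\le\vartheta^j$ for $j=1,2,3$, and let $L\ge1$. Then $f=\tr e^{LM}$ satisfies $|f^{(j)}|\le(CL\vartheta)^jf$ for $j=1,2,3$.
\end{lem}

\begin{proof}
By Duhamel's formula, $f^{(j)}$ is a sum of integrals of terms $L^l\tr\prod_{i\le l}(e^{t_iLM}M^{(j_i)})$, with $t_i\ge0$, $\sum t_i=1$ and $\sum j_i=j$. H\"older's inequality bounds each term by $(L\vartheta)^jf$.
\end{proof}

\begin{lem}[Stein's identity]\label{lem:stein}
Let $f$ be a smooth function on $\R^G$ with $|\partial_g^2f|\le N^C$. Then, up to a negligible error,
\[
\big|\E[\partial_gf(\xi)-\xi_gf(\xi)]\big|\le C\,\E\sup_{|z|\le2K}|\partial_g^2f(\xi+ze_g)| .
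\]
\end{lem}

\begin{proof}
Condition on the other coordinates and expand at $\xi_g=0$. The terms containing $f$ and $\partial_gf$ at that point cancel in expectation. The remainder is at most a constant times the supremum of $|\partial_g^2f|$ over $\xi_g\in[-K,K]$, plus a negligible contribution from $|\xi_g|>K$. On the event $|\xi_g|\le K$, which has probability at least $1/2$, this supremum is at most the one in the statement.
\end{proof}

\begin{lem}[Gaussian blocks]\label{lem:gaussblock}
For $Z=Z_\pi$ and $y>0$,
\[
\Pb^\gamma(\sigma_1(Z)\le y)\le\Pb^\gamma\big(\tr(Z^*Z)^{-1}\ge y^{-2}\big)\le C(ny/\sqrt N)^\beta .
\]
If $\beta\le2$ and $n\ge2$, then $\Pb^\gamma(\sigma_2(Z)\le y)\le n^2(Cny/\sqrt N)^{4\beta}$.
\end{lem}

\begin{proof}
Let $\mathbf g\in\K^n$ be an independent Gaussian vector with entries of variance one. By the Paley--Zygmund inequality, $\mathbf g^*(Z^*Z)^{-1}\mathbf g\ge\frac12\tr(Z^*Z)^{-1}$ with conditional probability at least $c$. The reciprocal of a diagonal entry of $(Z^*Z)^{-1}$ is the squared distance from a column to the span of the others. By invariance, $\mathbf g^*(Z^*Z)^{-1}\mathbf g$ therefore has the law of $\theta|\mathbf g|^2$ divided by an independent chi-square variable with $\beta$ degrees of freedom. The first bound follows.

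If $\sigma_2(Z)\le y$, there is a plane on which $|Zv|\le y|v|$. Choosing a maximal $2\times2$ minor, we find a basis of this plane with entries of modulus at most one, which restricts to the standard basis in two coordinates. The two corresponding columns of $Z$ are then within $\sqrt n\,y$ of the span of the other $n-2$. Given the other columns, these two events are independent, and each has probability at most $(Cny/\sqrt N)^{2\beta}$.
\end{proof}

\begin{lem}[Polynomial approximation]\label{lem:SW}
For a finite family of positive numbers $\mu_i$, let $z(y)$, $X$ and $H$ be as in the proof of Proposition~\ref{prop:large}. Given $\varepsilon\in(0,1/2)$ and $q\ge2$, there is a polynomial $P$ in finitely many $z(y)$ such that, for all families,
\[
0\le P\le1-\varepsilon,\qquad P\le CX^2,\qquad|H-P|\le X^q+C\varepsilon X^2 .
\]
The constant $C$ depends only on $\varphi$.
\end{lem}

\begin{proof}
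Let $\mathcal K$ be the closure of the set of all vectors $(z(y))_y$ in the compact space $[0,1]^{\mathbb Q_{>0}}$. Consider families whose vectors converge to a point with $X<1$. The polynomials $1/z(y)=\prod_i(1+y/\mu_i)^2$ are bounded in modulus by $z(1)^{-\max\{1,|y|\}}$ on $\mathbb C$. By Vitali's theorem they converge locally uniformly, to an entire function that is determined by the limit point and equals one at the origin. By Hurwitz's theorem their zeros converge. So $H$ extends continuously to $\mathcal K\cap\{X<1\}$.

Since $\varphi$ has compact support, $H$ vanishes when $X$ is small, and thus $H\le CX^2$. The function $H_1=H(1-X^q)/X^2$ is therefore continuous on all of $\mathcal K$. By the Stone--Weierstrass theorem, some polynomial $P_1$ satisfies $0\le P_1-(1-2\varepsilon)H_1\le\varepsilon$. Take $P=X^2P_1$.
\end{proof}

\begin{lem}[Non-lattice characters]\label{lem:char}
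For each $L$ there is $c>0$ with the following property. If $\chi$ is a linear character of order not in $\{1,2,3,4,6\}$ and $|z|\le L$, then $\|\dist(\operatorname{Re}(z\chi),\Z)\|_2\ge c|z|$.
\end{lem}

\begin{proof}
For $|z|\le1/2$ the left side equals $|z|/\sqrt2$. Now let $1/2\le|z|\le L$, and let $q$ be the order of $\chi$. The numbers $a_j=\operatorname{Re}(ze^{2\pi\mathsf ij/q})$ are not all zero, and $a_{j+1}+a_{j-1}=2\cos(2\pi/q)a_j$. If they were all integers, $\cos(2\pi/q)$ would be rational, which forces $q\in\{1,2,3,4,6\}$. So for each admissible $q$ the left side is a positive continuous function of $z$. As $q\to\infty$ it converges uniformly to the corresponding mean over the unit circle, which is also positive and continuous. The lemma follows by compactness.
\end{proof}

\end{document}
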